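# Rateless Irregular Sparse Graph Codes for Quantitative Group Testing: Peeling $K$ Defectives from $K/t+\mathcal O(\sqrt K)$ Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse graph schemes for Quantitative Group Testing (QGT) connect the items to right nodes, each of which can resolve up to $t$ defective items, and recover the defectives by peeling. With $K$ defectives, at least $K/t$ right nodes are needed. We show that this bound can be approached by a graph that does not depend on $K$. For each fixed $t\ge1$, we construct one random sequence of right nodes such that, for every $K$ and every fixed set of $K$ defectives, peeling finishes after $K/t+\mathcal O(\sqrt K)$ nodes in expectation. An item has $\mathcal O(\log^2m)$ expected neighbors among the first $m$ nodes. This order is necessary for such a guarantee when the items are hashed independently.

For $t=1$ and ideal hash functions, the construction is a rateless invertible Bloom lookup table that reconciles $K$ differences from $K+\mathcal O(\sqrt K)$ symbols on average, compared with about $1.35K$ and $1.10K$ for earlier designs. It also gives, for each $\varepsilon>0$, one random sequence of tests on $N$ items whose first $(2+\varepsilon)K\log(N/K)/\log K$ outcomes allow polynomial-time recovery with high probability, for every $K\in[N^\varepsilon,N^{1-\varepsilon}]$.

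## I. Introduction

In Quantitative Group Testing (QGT), a population of $N$ items contains an unknown set of defective items, and a test on a group returns the number of defectives in it. The aim is to find the defective set with few tests. A scheme is *non-adaptive* if its tests are chosen before any outcome is seen.

A non-adaptive scheme is normally built for a given number $K$ of defectives. This number is exact in the deterministic model, and it is an expectation in the randomized model, where each item is defective independently with probability $K/N$. If the design value is too small, recovery fails. If it is too large, tests are wasted.

This paper studies *rateless* schemes. The tests and their order are fixed without reference to $K$, and the decoder reads outcomes until it has finished. Every prefix of the sequence must therefore be a good design for the corresponding value of $K$.

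### A. Related Work and Applications

Karimi, Kazemi, Heidarzadeh, Narayanan and Sprintson [1], [2] attach a $t$-error-correcting BCH code to each right node of a sparse bipartite graph and decode by peeling. In [2] they optimize the left degree profile of a right-regular graph built for a known $K$. They reach $1.09K$, $0.525K$ and $0.362K$ right nodes for $t=1,2,3$. For known $K$, the limit $K/t$ can be approached by irregular graphs when $t=1$ [3], and by spatial coupling for every $t$ [4].

The same peeling process decodes invertible Bloom lookup tables (IBLTs) [5], which are used to reconcile two similar sets [6]. There the defectives are the elements of the symmetric difference, and the sender does not know their number. Recent sketches are nearly optimal for a prescribed capacity [7], [8]. Algebraic sketches [9] can be extended symbol by symbol, but every element affects every symbol.

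Lázaro and Matuz [10] designed rate-compatible IBLTs. The closest work to ours is the Rateless IBLT of Yang, Gilad and Alizadeh [11], in which an item joins the $j$-th node with probability about $2/j$. It needs about $1.35K$ nodes, and a numerically tuned version with several classes of items needs about $1.10K$. To our knowledge, it was open whether the factor can tend to $1$. LT codes [12] have overhead $K^{1/2+o(1)}$, but their encoder knows the $K$ symbols to be recovered and chooses how many of them enter each node. Neither is possible here.

For general QGT with $K=N^\alpha$ and $0<\alpha<1$, at least $(2-o(1))K\log(N/K)/\log K$ non-adaptive tests are needed [13]. For known $K$, this bound is attained by exhaustive search [14], and within a constant factor in polynomial time [15].

### B. Main Contributions

We construct a rateless graph that needs $K/t+\mathcal O(\sqrt K)$ right nodes in expectation, for each fixed $t$ and every $K$. We show that its left degree has the smallest possible order among independently hashed designs with this guarantee. We then turn it into a rateless QGT scheme that comes arbitrarily close to the bound of [13] for $N^\varepsilon\le K\le N^{1-\varepsilon}$.

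The $1/j$ decay of the edge probabilities and the use of item classes come from [11]. Matching the two sides of the graph is the usual principle behind capacity-achieving erasure codes [3]. The new ingredient is an exact solution of the matching condition for all $K$ at once. The left profile is given by the inverse of the exponential integral, and a Beta-distributed irregularity on the right makes this profile work for every $t$.

The analysis reduces peeling to a one-dimensional counter. It draws on the ripple analysis of [12] and on the size-biased exploration of random graphs [16].

## II. Problem Setup and Notations

We write $\log$ and $\ln$ for the binary and natural logarithms, and $\Gamma_k$ for a Gamma variable with shape $k$ and unit scale. The integer $t\ge1$ is fixed. Unless stated otherwise, $c$, $C$ and the constants in $\mathcal O(\cdot)$ are positive and depend only on $t$.

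A *rateless graph* has the items as left nodes and an infinite sequence of right nodes. It is *independently hashed* if, given some shared randomness, the neighborhoods of the items are i.i.d., with a law that does not depend on $N$. Let $\ell(m)$ be the expected number of neighbors of an item among the first $m$ right nodes. The defective set is arbitrary, but it is chosen independently of the graph.

*Peeling* repeatedly finds a right node with at most $t$ unidentified defective neighbors and identifies them. Let $M_K$ be the least $m$ for which peeling on the first $m$ right nodes identifies all $K$ defectives. A node identifies at most $t$ defectives, so $M_K\ge K/t$. Success is preserved when defectives are removed or right nodes are added.

## III. Proposed Algorithm

### A. Testing algorithm

*Left nodes.* Each item draws an independent weight $w\in\{1,2,\dots\}$ with $\Pr(w=k)=\mu_k$, where $\gamma$ is Euler's constant and

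$$
\mu_1=e^{-\gamma},\qquad k(k-1)\mu_k=\sum_{j=1}^{k-1}j^2\mu_j\mu_{k-j}\quad(k\ge2). \tag{1}
$$

Lemma 1 shows that this is a probability distribution.

*Right nodes.* Each right node has a birth time $\tau>0$ and a scale $\sigma>0$. The nodes are listed in order of birth, and come from two independent Poisson processes.

- *Main nodes* are born at rate $1/t$ and have $\sigma=\tau$.
- *Auxiliary nodes* are born at rate $\tau^{-1/2}$ and have $\sigma=\tau e^{\xi}$, where $\xi$ is drawn independently from the density

$$
f(x)=\tfrac1{16}(1-x)e^{x/2}\quad(x\le0),\qquad f(x)=\tfrac1{16}e^{-x/10}\quad(x>0).
$$

Only about $2\sqrt\tau$ auxiliary nodes are born by time $\tau$. They protect the beginning and the end of the peeling process.

*Edges.* Each right node draws an independent $B\sim\mathrm{Beta}(2,t-1)$, with $B=1$ when $t=1$. Note that $\mathbb E[1/B]=t$. The *rate* of the node is $v=1/(\sigma B)$. Given all weights and rates, an item and a node are joined independently with probability

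$$
1-e^{-wv}. \tag{2}
$$

*Tests.* As in [2], a right node with $r$ neighbors can be implemented by $t\lceil\log(r+1)\rceil+1$ tests: one test on all its neighbors, and the rows of a BCH parity-check matrix. We call these its *BCH tests*. Section V-C gives a cheaper implementation.

**Example 1.** The first values in (1) are $0.5615$, $0.1576$, $0.0737$ and $0.0428$. For $t=1$, an item of weight $w$ joins the $j$-th main node with probability about $1-e^{-w/j}$. The basic design of [11] corresponds to giving every item weight $2$.

### B. Recovery Algorithm

The decoder reads the right nodes in order and subtracts the contributions of the defectives it has already identified. Whenever the remaining count at a node is at most $t$, it decodes that node and updates the other nodes adjacent to the newly identified items. One extra test on all items tells it when to stop.

## IV. Main Results

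Theorem 1 is the main result. Theorem 2 shows that its degree bound has the best possible order, and Theorem 3 converts right nodes into tests. The proofs are in Section V.

**Theorem 1.** *Fix $t\ge1$. The graph of Section III satisfies, for every $K\ge1$,*

$$
\mathbb E M_K\le \frac Kt+C\sqrt K,\qquad
\Pr\Big(M_K>\frac Kt+\lambda\sqrt K\Big)\le C\lambda^{-4}\quad(1\le\lambda\le\sqrt K).
$$

*Moreover, $\ell(m)=\mathcal O(\log^2m)$, and the expected number of edges between the defectives and the first $M_K$ right nodes is $\mathcal O(K\log^2K)$.*

**Theorem 2.** *Fix $t\ge1$ and $a>0$. Suppose that an independently hashed rateless graph satisfies $\Pr(M_K\le K/t+K^{1-a})\ge1/2$ for all large $K$. Then $\ell(m)=\Omega(\log^2m)$, with a constant depending on $t$ and $a$.*

**Theorem 3.** *Fix $\varepsilon\in(0,1/2)$. For each $N$ there is a random sequence of tests, not depending on $K$, with the following property. For every $K\in[N^\varepsilon,N^{1-\varepsilon}]$ and every defective set of size $K$, a decoder running in time polynomial in $N$ recovers the set from the first*

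$$
(2+\varepsilon)\,\frac{K\log(N/K)}{\log K}
$$

*outcomes, with probability $1-o(1)$ as $N\to\infty$.*

In the randomized model with $K\to\infty$ and $K\le N/2$, the order of the square-root term cannot be improved by any peeling scheme of fixed length. Success with probability $3/4$ requires $tm$ to be at least the upper quartile of the number of defectives, which is $K+\Omega(\sqrt K)$. We do not claim a matching lower bound when the number of defectives is exactly $K$.

The case $t=1$ of Theorem 1 has two further consequences.

*Set reconciliation.* Let each right node store the sum of its elements and of their checksums, as in [11]. Assume ideal hash functions and no checksum collisions. Then a symmetric difference of unknown size $K$ is recovered from $K+\mathcal O(\sqrt K)$ coded symbols in expectation.

*Nested erasure codes.* Use the right nodes as parity checks on $N$ bits. For every erasure probability $p$ and every $\delta\in(0,1)$, peeling on the first $pN+C\sqrt N/\delta$ checks succeeds with probability at least $1-\delta$ over the graph and the channel. Indeed, if $k$ is the number of erasures, then $\mathbb E(M_k-pN)^+\le C\sqrt N$, and Markov's inequality applies. One nested ensemble thus has gap to capacity $\mathcal O(N^{-1/2}/\delta)$ at every rate.

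## V. Proof of Main Theorems

### A. Proof of Theorem 1

Let $E_1(x)=\int_x^\infty e^{-y}y^{-1}dy$, and let $\omega:(0,\infty)\to(0,\infty)$ be its decreasing inverse.

**Lemma 1.** *The numbers (1) form a probability distribution. Its Laplace transform $u(s)=\mathbb Ee^{-sw}$ satisfies*

$$
u=1-e^{-\omega},\qquad u'=-\omega,\qquad u''=\omega e^{\omega}, \tag{3}
$$

*and*

$$
1-u(s)\le s\,(2+\ln(1/s))\qquad(0<s\le1). \tag{4}
$$

*Proof:* Define $u=1-e^{-\omega}$. Since $\omega'=-\omega e^\omega$, the identities (3) hold. In particular, $-u'=\psi(u)$ with $\psi(x)=\sum_{k\ge1}x^k/k$. By induction, $(-1)^nu^{(n)}=\psi_n(u)$, where $\psi_1=\psi$ and $\psi_{n+1}=\psi\psi_n'$. These series have non-negative coefficients, so $u$ is completely monotone. As $u(0+)=1$, Bernstein's theorem shows that $u$ is the Laplace transform of a probability measure.

We have $E_1(x)=-\gamma-\ln x+h(x)$ with $h$ entire and $h(0)=0$. Hence $z:=e^{-s}=e^\gamma\omega e^{-h(\omega)}$. By the inverse function theorem, $u=\sum_{k\ge1}\mu_kz^k$ for small $z$, with $\mu_1=e^{-\gamma}$. By uniqueness of Laplace transforms, the measure consists of the masses $\mu_k$ at the positive integers. Now $\omega=-u'(s)=\sum_kk\mu_kz^k$ and $(1-u)\,d\omega/dz=du/dz$. Comparing coefficients gives (1).

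Finally, the standard bounds $e^{-x}/(1+x)\le E_1(x)\le e^{-x}/x$ give $1-u\le(1+\omega)s$ and $\omega\le\max\{1,\ln(1/s)\}$. This proves (4). ∎

We next replace peeling by a simpler process. Fix the weights of $K$ defectives and the rates of finitely many right nodes, and draw the following variables independently.

- A defective of weight $w$ gets an exponential *clock* of rate $w$. Let $Z_n$ be the total weight of the $n$ defectives with the largest clocks, with $Z_0=0$. We call the integers $Z_1<\dots<Z_K$ *checkpoints*.
- A node of rate $v$ gets a *level* $T\sim\Gamma_{t+1}/v$. It then gets $t$ *probes* $(P,T)$, whose first coordinates are independent and uniform on $(0,T)$.

A counter starts at $n=K$ and reads the probes in decreasing order of level. If $T<Z_n$, it halts. Otherwise, if $P<Z_n$, the probe is *successful* and $n$ decreases by one. If $P\ge Z_n$, the probe is *wasted*. If the counter halts or runs out of probes with $n\ge1$, we say that it *stalls at* $Z_n$.

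**Lemma 2.** *The probability that peeling fails is at most the probability that the counter stalls.*

*Proof:* Represent the defectives by disjoint intervals whose lengths are their weights, and add a separate half-line. For each node, place an independent Poisson process of rate $v$ on this union. Join a node to a defective if it has a point in the corresponding interval. This realizes (2).

We sweep through the union, first along the half-line from infinity to its endpoint, and then through the *marked* intervals in the order of their marking. Let $R$ be the unswept region. A node is *opened* when exactly $t$ of its points remain in $R$. These points are then inspected in random order, and each marks the interval that contains it, if any. The sweep ends when $R$ consists only of unmarked intervals.

A node that is being opened has at most $t$ unmarked defective neighbors. By induction, peeling identifies every marked defective.

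To find the law of the sweep, reveal only the swept points, the points of opened nodes, and the number of points of each node in $R$. The route of the sweep is determined by this information. Conditionally on it, the points in $R$ of the unopened nodes are therefore independent and uniform on $R$. So, as functions of the length $x=|R|$, the counts of the unopened nodes evolve like the counts in $(0,x]$ of independent Poisson processes. A node is thus opened at length $T\sim\Gamma_{t+1}/v$, the position of the $(t+1)$-th point of such a process.

Suppose the unmarked intervals have total length $Z$ when a point is inspected. The point marks a new interval with probability $Z/T$, and that interval is chosen with probability proportional to its length. Successive choices of this kind can be drawn in advance by listing the defectives in increasing order of their clocks. Then $Z=Z_n$ when $n$ intervals are unmarked. The sweep ends if $|R|$ reaches $Z_n$ before another node is opened. Hence the number of unmarked intervals evolves as the counter does. ∎

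Let $\nu[a,b]$ be the number of checkpoints in $[a,b]$.

**Lemma 3.** *Suppose that the counter stalls at $z$, and let $z<b\le\infty$.*

*(i) Fewer than $\nu[z,b]$ probes satisfy $P<z\le T<b$.*

*(ii) Let $\Delta>0$. Take any family of probes satisfying $P\le T-\Delta$, and let $G[z,x)$ count those with level in $[z,x)$. Then either $G[z,b)<\nu[z,b]$, or $G[z,x)<\nu[z,x-\Delta]$ for some $x\in[z+\Delta,b)$.*

*Proof:* Every probe with $T\ge z$ is read, and at that moment $z\le Z_n\le T$. Different successes occur at different checkpoints, all larger than $z$. Since $z$ is itself a checkpoint, fewer than $\nu[z,b]$ probes with level in $[z,b)$ succeed. Every probe in (i) succeeds, which proves (i).

The same count gives the first alternative of (ii) if no probe of the family with level in $[z,b)$ is wasted. Otherwise, let $x$ be the smallest level of such a wasted probe. When it is read, $z\le Z_n\le P\le x-\Delta$. So fewer than $\nu[z,x-\Delta]$ later probes succeed, and they include all probes counted by $G[z,x)$. ∎

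**Lemma 4.** *There is $\lambda_0=\lambda_0(t)$ such that the following holds whenever $\lambda_0\le\lambda\le\sqrt\kappa$. With a $\mathrm{Poisson}(\kappa)$ number of defectives, peeling on the nodes born by time $\theta=\kappa+\lambda\sqrt\kappa$ fails with probability at most $C\lambda^{-4}$.*

*Proof:* By Lemma 2, it suffices to bound the probability of a stall. We take $\lambda_0$ large, so that $\kappa\ge\lambda_0^2$ is large too.

*Step 1: Intensities.* Give a defective with clock $s$ the *position* $\kappa\omega(s)$. The expected number of clocks exceeding $s$ is $\kappa u(s)$. By (3), the positions therefore form a Poisson process with intensity $e^{-x/\kappa}$.

Let $Z(x)$ be the total weight of the defectives with position at most $x$. This process has independent increments, and its values at the positions are the checkpoints. For $x=\kappa\omega(s)$ and $\beta<s$,

$$
\ln\mathbb Ee^{\beta Z(x)}=\kappa\big(u(s-\beta)-u(s)\big),\qquad \mathbb EZ(x)=x. \tag{5}
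$$

The levels of the nodes form a Poisson process independent of the defectives. Since $B\,\Gamma_{t+1}$ has the law of $\Gamma_2$, a node of scale $\sigma$ has level $\sigma\Gamma_2$. Each node has $t$ probes, so the probes of the main nodes have intensity

$$
\int_0^\theta\frac{x}{\tau^2}e^{-x/\tau}\,d\tau=e^{-x/\theta}. \tag{6}
$$

For $\theta=\kappa$ this is exactly the intensity of the positions, whatever the value of $\kappa$. This identity is the purpose of the design.

For the auxiliary nodes, put

$$
H(x)=\sqrt x\,\big(1+\ln(\kappa/x)\big)^2\quad(x\le\kappa),\qquad H(x)=\sqrt\kappa\,(\kappa/x)^{1/10}\quad(x\ge\kappa).
$$

The intensity of their scales with respect to $d\sigma/\sigma$ is at least $\int_0^\kappa\tau^{-1/2}f(\ln(\sigma/\tau))\,d\tau$. For $\sigma\le\kappa$ this integral equals $\frac{\sqrt\sigma}{16}(\frac53+D+\frac12D^2)$, where $D=\ln(\kappa/\sigma)$. For $\sigma\ge\kappa$ it equals $\frac5{48}H(\sigma)$. In both cases it is at least $H(\sigma)/32$.

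The function $H$ changes by at most a factor $4$ when its argument changes by at most a factor $2$. Restricting to $\Gamma_2\in[1,2]$, we find that the levels of the auxiliary nodes have intensity at least

$$
cH(x)/x. \tag{7}
$$

*Step 2: Stalls in the middle range.* Starting from $y=\ln^3\kappa$, form consecutive blocks $[y,y+L]$ with $L=\min\{y,\kappa\}$, for as long as $y\le0.9\,\kappa\ln\kappa$. For one such block, define

$$
\rho=e^{-y/\kappa},\quad d=\ln\frac{\kappa}{\rho L},\quad g=d+\ln\lambda,\quad \eta=g\sqrt{y/\rho},\quad r=\rho\eta,\quad\Delta=80\eta .
$$

We have $d\ge1$ and $g\le2\ln\kappa$. Also, $\eta/L\to0$ uniformly as $\kappa\to\infty$. This follows from $y\ge\ln^3\kappa$ when $y\le\kappa$, and from $\rho\kappa\ge\kappa^{0.1}$ when $y>\kappa$. So we may assume that $\Delta\le L/2$.

We first bound the surplus of probes at $x\in[y,y+2L]$. Since $\theta\le2\kappa$,

$$
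e^{-x/\theta}-e^{-x/\kappa}\ge\frac{c\lambda\rho y}{\kappa^{3/2}}\ge c\lambda e^{-3d/2}\,\frac{\sqrt{\rho y}}L .
$$

We also have $H(x)/x\ge cd^2\sqrt{\rho y}/L$. For $y\le\kappa$, this holds because $d\le1+\ln(\kappa/y)$. For $y>\kappa$, it holds because $d=y/\kappa$ and $d^{3.6}e^{-d/2}$ is bounded. Treating $d\ge\frac13\ln\lambda$ and $d<\frac13\ln\lambda$ separately shows that

$$
\inf_{d\ge1}\frac{d^2+\lambda e^{-3d/2}}{d+\ln\lambda}\longrightarrow\infty\qquad(\lambda\to\infty).
$$

Since $r=g\sqrt{\rho y}$, it follows from (6) and (7) that, for large $\lambda_0$, the probes have intensity at least $e^{-x/\kappa}+200r/L$ on $[y,y+2L]$.

A probe of level $x$ satisfies $P\le x-\Delta$ with probability $1-\Delta/x\ge1-\Delta/L\ge1/2$. Such probes therefore have intensity at least

$$
e^{-x/\kappa}-\rho\Delta/L+100r/L=e^{-x/\kappa}+20r/L .
$$

By independently thinning the nodes, choose a family of these probes with intensity exactly $e^{-x/\kappa}+10r/L$. Let $G$ be its counting function.

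We claim that, except with probability $Ce^{-cg^2}$:

1. $|Z(x)-x|\le\eta$ for all $x\le y+3L$;
2. the number of positions in every subinterval of $[y-\eta,y+3L]$ is within $2r$ of its mean;
3. the value of $G$ on every subinterval of $[y,y+2L]$ is within $2r$ of its mean.

All three processes have independent increments. By Doob's inequality, a Chernoff bound at the right endpoint also bounds the maximal deviation. The last two processes are compound Poisson, with jumps at most $t$ and total mean $\mathcal O(\rho L)$. Since $r\le\rho L$ and $r^2\ge g^2\rho L$, statements 2 and 3 follow.

For statement 1, put $V=5e^4y/\rho$. Then

$$
E_1\Big(\frac{y+3L}\kappa\Big)-E_1\Big(\frac{y+4L}\kappa\Big)\ge \frac LV ,
$$

and (3) gives $\kappa u''(s)\le V$ for $s\ge E_1((y+4L)/\kappa)$. Applying Taylor's theorem to (5) at $x=y+3L$, we get

$$
\ln\mathbb Ee^{\beta(Z(x)-x)}\le V\beta^2/2\qquad(|\beta|\le L/V).
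$$

The choices $\beta=\pm\eta/V$ bound the failure probability by $2e^{-\eta^2/(2V)}=2e^{-cg^2}$. This proves the claim.

Assume now that statements 1–3 hold. Let $z\in[y,y+L]$ and $b=y+2L$, and write $I(z,x)=\int_z^xe^{-x'/\kappa}dx'$. For $z\le x\le b$, a checkpoint in $[z,x]$ comes from a position in $[z-\eta,x+\eta]$. The intensity of positions there is at most $2\rho$. Hence

$$
\nu[z,x]\le I(z,x)+6r,\qquad G[z,x)\ge I(z,x)+10r\,\frac{x-z}L-2r .
$$

As $b-z\ge L$, we get $G[z,b)\ge\nu[z,b]$. For $x\in[z+\Delta,b)$ we have $I(x-\Delta,x)\ge e^{-2}\rho\Delta\ge10r$, and so $G[z,x)\ge\nu[z,x-\Delta]$. By Lemma 3(ii), the counter does not stall in this block.

Each unit interval contains the value $d$ of only $\mathcal O(1)$ blocks. So statements 1–3 hold in all blocks except with probability

$$
\sum_{\text{blocks}}Ce^{-c(d+\ln\lambda)^2}\le Ce^{-c\ln^2\lambda}\le C\lambda^{-4}.
$$

*Step 3: Stalls below the first block.* Let $z\le\ln^3\kappa$ be a positive integer. The checkpoints are distinct integers, so $\nu[z,2z]\le z+1$. By (7), the number of auxiliary nodes whose first probe satisfies $P<z\le T<2z$ is Poisson with mean at least $c\sqrt z\ln^2\kappa\ge2(z+1)$. It is less than $z+1$ with probability at most $e^{-c\ln^2\kappa}$. By Lemma 3(i) and a union bound, a stall in this range has probability at most $\kappa^{-2}$.

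*Step 4: Stalls above the last block.* By statement 1 for the last block, every checkpoint above it comes from a position exceeding $0.9\,\kappa\ln\kappa-\kappa$. The number of such positions is Poisson with mean $e\kappa^{0.1}$. It is at most $\kappa^{0.15}$ except with probability $\kappa^{-2}$. By (4) and Markov's inequality, the total weight exceeds $\kappa^4$ with probability at most $2\kappa(1-u(\kappa^{-4}))\le\kappa^{-2}$.

For each $Y=2^i\kappa\le\kappa^4$ with $i\ge0$, count the auxiliary nodes whose first probe satisfies $P<Y$ and $2Y\le T\le4Y$. By (7), this count is Poisson with mean at least $c\kappa^{0.2}$. All these counts exceed $\kappa^{0.15}$ except with probability $\kappa^{-2}$. Lemma 3(i) with $b=\infty$ then excludes a stall above the last block.

Since $\kappa^{-2}\le\lambda^{-4}$, the lemma follows. ∎

We can now prove the theorem. Let $\lambda_0\le\lambda\le\sqrt K$ and $\kappa=K+\lambda\sqrt K$. A $\mathrm{Poisson}(\kappa)$ variable is at least $K$ except with probability $e^{-\lambda^2/4}$. By Lemma 4 and monotonicity,

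$$
\Pr\big(\text{the nodes born by time }K+3\lambda\sqrt K\text{ do not suffice}\big)\le C\lambda^{-4}. \tag{8}
$$

The number of these nodes is Poisson with mean at most $K/t+7\lambda\sqrt K$. Hence

$$
\Pr\big(M_K>K/t+8\lambda\sqrt K\big)\le C\lambda^{-4}.
$$

After enlarging $C$, this holds for all $0<\lambda\le\sqrt K$, which gives the stated tail bound. Taking $\lambda=\sqrt{K'}$ with $K'\ge K$ defectives, monotonicity also gives

$$
\Pr(M_K>9K')\le C/K'^2\qquad(K'\ge K). \tag{9}
$$

Integrating these two tail bounds yields $\mathbb EM_K\le K/t+C\sqrt K$.

It remains to bound the degree. Since $1-u$ is concave and $\mathbb E[1/B]=t$, an item joins a node of scale $\sigma$ with probability at most $1-u(t/\sigma)$. By (4), the main nodes born by time $\theta$ contribute

$$
\frac1t\int_0^\theta\big(1-u(t/\tau)\big)\,d\tau=\mathcal O(\ln^2\theta)
$$

expected neighbors. Also by (4), $1-u(t/\sigma)\le C\min\{1,\sigma^{-3/4}\}$. So an item joins an auxiliary node born at time $\tau\ge1$ with probability at most

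$$
C\int f(x)\min\{1,(\tau e^x)^{-3/4}\}\,dx\le C(1+\ln\tau)\,\tau^{-1/2}.
$$

Integrating against $\tau^{-1/2}d\tau$ again gives $\mathcal O(\ln^2\theta)$. The first $m$ nodes are born by time $2tm$ except with probability $e^{-cm}$, so $\ell(m)=\mathcal O(\log^2m)$.

Finally, by (9), the expected number of edges used is at most $K\ell(9K)+K\,\mathbb E(M_K-9K)^+=\mathcal O(K\log^2K)$. ∎

### B. Proof of Theorem 2

We may assume that $a\le1/4$. Let $m=\lfloor K/t+K^{1-a}\rfloor$, and let $W$ be the set of right nodes with index in $(m/2,m]$. Then $|W|\ge K/(2t)$. Condition on the shared randomness, and let $D$ be the expected number of neighbors of an item in $W$. We show that peeling on $m$ nodes fails with probability $1-o(1)$ whenever $D\le a\ln K/(8t)$.

Call a defective *heavy* if it has more than $K^a$ neighbors in $W$, and *light* otherwise. The number $X$ of heavy defectives has mean at most $K^{1-a}D$. Let $Y$ count the nodes of $W$ with no light defective neighbor. By Jensen's inequality,

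$$
\mathbb EY\ge|W|\Big(1-\frac D{|W|}\Big)^K\ge\frac K{2t}e^{-4tD}\ge\frac{K^{1-a/2}}{2t}.
$$

Changing the neighborhood of one defective changes $Y$ by at most $K^a$. By the bounded differences inequality, $Y\ge\mathbb EY/2$ except with probability $\exp(-cK^{1-3a})$.

If peeling succeeds, each light defective is identified at one of its neighbors. Thus $K-X\le t(m-Y)$, and so $tY\le tK^{1-a}+X$. By Markov's inequality for $X$, this has probability $o(1)$, uniformly over the conditioning.

The hypothesis therefore forces $D>a\ln K/(8t)$ with probability at least $1/2-o(1)$. For $K=4^i$ with $i$ large, the sets $W$ are disjoint, and each contributes $\Omega(i)$ to the expected degree. Summing over $i$ proves the theorem. ∎

### C. Proof of Theorem 3

The BCH tests use only the parity of most outcomes. We instead let many right nodes share their tests. The idea of extracting about $\frac12\log n$ bits from each of $n$ tests goes back to the detecting matrices of Lindström [17] and of Cantor and Mills [18]. We need a version that returns sums over groups.

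**Lemma 5.** *Let $q$ be prime, $1\le Q<q$ and $n\le q^2-Qq$. Suppose that each item belongs to at most one of $n$ groups and carries an integer in $\{0,\dots,Q\}$. Then $q^2$ tests determine, in polynomial time, the sum of the integers carried by the defectives in each group.*

*Proof:* Index the tests by the points of $\mathbb F_q^2$, and fix $Q$ directions. Let $\Lambda\subseteq\mathbb Q^{q^2}$ be spanned by the indicator vectors of the $Qq$ lines in these directions. The unit vectors span the quotient by $\Lambda$, which has dimension at least $n$. So we can assign to the groups $n$ points $x$ whose unit vectors $\mathbf e_x$ are linearly independent modulo $\Lambda$.

Consider an item in group $x$ that carries the integer $k$. Put it in the tests on the lines through $x$ in the first $k$ directions, except the test $x$ itself. These lines meet only at $x$, so the item's column is congruent to $-k\mathbf e_x$ modulo $\Lambda$. Items in no group are not tested. The outcome vector is then congruent to $-\sum_xS_x\mathbf e_x$, where $S_x$ is the sum for group $x$. Gaussian elimination recovers every $S_x$. ∎

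Choose $\delta>0$ small and $t$ large in terms of $\varepsilon$. Then fix a prime $p>t$ with $\log(tp)\le(1+\delta)\log p$. Constants may now depend on $\varepsilon$. Take the graph of Section III up to time $N$, and define

$$
\tau_0=N^{\varepsilon/2},\qquad\tau_{i+1}=\tau_i+\tau_i^{1-\delta},\qquad J_i=[\tau_i,\tau_{i+1}).
$$

*Crowded items.* Call an item *crowded* if it has two main neighbors born in the same $J_i$. Given its weight $w$, the number of its main neighbors born in $J_i$ is Poisson with mean at most $w\tau_i^{-\delta}$. So it is crowded with probability at most $w^2\sum_i\tau_i^{-2\delta}=\mathcal O(w^2\tau_0^{-\delta})$. By (4), $\Pr(w>\tau_0^{\delta/4})=\mathcal O(\tau_0^{-\delta/5})$. Hence an item is crowded with probability $N^{-\Omega(1)}$.

Test the crowded items separately, using an independent copy of the graph with BCH tests. Give these tests every $\lceil\log N\rceil$-th place in the sequence. By Theorem 1 and Markov's inequality, the crowded defectives are recovered within the first $o(K)$ places with probability $1-o(1)$. The tests below involve only the other items. Removing the crowded items cannot harm peeling.

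*Unpacked nodes.* Call a main node born in $J_i$ *packed* if it has at most $R_i=N\tau_i^{\delta-1}$ neighbors. Every other node receives its $\mathcal O(\log N)$ BCH tests. By (4) and Markov's inequality, a main node born at time $\tau\ge\tau_0$ is unpacked with probability $\mathcal O(\tau^{-\delta}\log\tau)$. The expected number of unpacked nodes born by time $2K$ is thus $\mathcal O(\sqrt K+\tau_0+K^{1-\delta}\log K)$. They use $o(K)$ tests with probability $1-o(1)$.

*Packed nodes.* For each $J_i$, let $n_i$ be the larger of $|J_i|/t$ and the number of main nodes born in $J_i$. Let $q$ be the least prime with $q^2(1-1/\ln q)\ge n_i$, and put $Q=\lfloor q/\ln q\rfloor$. By Poisson concentration and the prime number theorem, with probability $1-o(1)$ we have, uniformly in $i$,

$$
q^2=(1+o(1))\frac{|J_i|}t,\qquad\log Q=\Big(\frac{1-\delta}2+o(1)\Big)\log\tau_i .
$$

Label the neighbors of a packed node by distinct elements $\alpha\in\mathbb F_{p^h}$, where $h=\lceil\log_pR_i\rceil$. Write $(\alpha,\alpha^2,\dots,\alpha^t)$ as $th$ coordinates in $\{0,\dots,p-1\}$. Split them into strings of at most $k=\lfloor\log_{tp}Q\rfloor$ coordinates, and read each string as an integer in base $tp$. Append the integer $1$. Each neighbor now carries at most $2+th/k$ integers in $\{0,\dots,Q\}$.

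An uncrowded item has at most one packed neighbor born in $J_i$. So Lemma 5, applied once for each of these integers, gives their sums over the defective neighbors of every packed node.

These sums suffice for peeling. After the identified defectives are subtracted, the last sum counts the remaining ones. If this count is at most $t$, no carries occur in base $tp$, and we obtain the first $t$ power sums of their labels. Since $p>t$, Newton's identities give the polynomial whose roots are these labels. The roots are found by trying all labels.

*Counting tests.* List the tests of the nodes born before $\tau_0$ first, then those of $J_0$, of $J_1$, and so on. By (8) with $\lambda=K^{1/4}$, the intervals up to time $(1+o(1))K$ suffice with probability $1-o(1)$. Since $\tau_i\ge N^{\varepsilon/2}$, we have $th/k=\mathcal O(1)$. The intervals before time $K/\log K$ therefore use $o(K)$ tests. In the others, $\log\tau_i=(1+o(1))\log K$. The total number of tests is at most

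$$
(1+o(1))\,K\left[\frac2t+\frac{2(1+\delta)}{1-\delta}\left(\frac{\log(N/K)}{\log K}+\delta\right)\right].
$$

As $\log(N/K)/\log K\ge\varepsilon$, this is below the stated bound when $\delta$ is small and $t$ is large. Every decoding step takes time polynomial in $N$. ∎

## VI. Comparison Results

The table lists the limiting number of right nodes per defective. The first three designs are built for a given $K$. The spatially coupled values tend to $1/t$ as the left degree grows.

| Design | Rateless | Mean left degree | $t=1$ | $t=2$ | $t=3$ |
|---|---|---|---|---|---|
| Regular [1] | no | 2 or 3 | 1.222 | 0.597 | 0.388 |
| Left-irregular [2] | no | below 5 | 1.09 | 0.525 | 0.362 |
| Spatially coupled [4] | no | 3 | 1.089 | 0.506 | 0.334 |
| Rateless IBLT [11] | yes | $\mathcal O(\log m)$ | 1.35 | – | – |
| Irregular rateless IBLT [11] | yes | $\mathcal O(\log m)$ | 1.10 | – | – |
| Theorem 1 | yes | $\mathcal O(\log^2m)$ | 1 | 1/2 | 1/3 |

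By Theorem 2, the extra logarithm in the last row is unavoidable for independently hashed rateless graphs with overhead $K^{1-\Omega(1)}$.

The comparison is asymptotic. The constants in our proofs are large, and we have not optimized them or run simulations. The guarantees hold for each defective set chosen independently of the design, not for all sets simultaneously, and the sizes of the tests are unrestricted.
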